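# The Instance-Wise Price of Observing Only the Return in Online PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Marjani, Tirinzoni and Kaufmann proved an instance-dependent lower bound $\mathcal C_{\rm LB}\log(1/\delta)$ on the number of episodes needed to find an $\varepsilon$-optimal policy in a tabular MDP of horizon $H$. Their learner sees $H$ rewards per episode. We ask what is lost, on a given MDP, when it sees only their sum. For known transitions we determine the optimal constant and prove that it lies between $\mathcal C_{\rm LB}$ and $H\mathcal C_{\rm LB}$, both ends being sharp. A single Markov exploration policy is no longer optimal, and can lose a factor of order $H/\log^2H$. For unknown transitions we give one algorithm whose coefficient of $\log(1/\delta)$ is within a factor $O(H)$ of that of every algorithm that sees all rewards. This holds up to an additive term of order $1/\varepsilon$, for means bounded away from the ends of their range. The same algorithm attains $O(H^2(\mathcal C_{\rm LB}+1/\varepsilon))$ from one bit of reward per episode, and the factor $H^2$ cannot be improved even when all rewards are seen.

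## 1 Introduction

In online Probably Approximately Correct Reinforcement Learning (PAC RL), an agent plays episodes in an unknown Markov Decision Process (MDP). It stops when it can name a policy that is within $\varepsilon$ of optimal with probability $1-\delta$. The number of episodes played is its *sample complexity*. With $S$ states, $A$ actions and horizon $H$, the worst-case sample complexity for small $\delta$ is $SAH^3\log(1/\delta)/\varepsilon^2$, up to logarithmic factors (Domingues et al., 2021; Ménard et al., 2021).

Many MDPs are far easier than the worst case, and several algorithms adapt to this (Wagenmaker et al., 2022; Wagenmaker and Jamieson, 2022; Narang et al., 2024). Their benchmark is the lower bound $\mathcal C_{\rm LB}$ of Al-Marjani, Tirinzoni and Kaufmann (2023). It adds up one variance term for each stage, state and action, because each step comes with its own reward.

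Often only the total reward of an episode is reported (Efroni et al., 2021). This is known to do little harm in the worst case (Zhang et al., 2025; Jia et al., 2025), but it could still destroy what makes an easy MDP easy. Suppose that good policies rarely visit an important state, while a bad policy reaches it at will. A learner that sees every reward plays the bad policy and reads off the reward it needs. A learner that sees the total gets this reward mixed with everything collected on the detour. This leads to our question:

> *On a given MDP, how many more episodes does PAC RL need when only the return of each episode is observed?*

**Contributions.** For known transitions, we identify the optimal rate in $\log(1/\delta)$ under return feedback (Theorem 1). We show that it exceeds $\mathcal C_{\rm LB}$ by a factor of at most $H$, whatever the gaps, the visitation probabilities and the size of the MDP (Theorem 2). We then construct MDPs on which exploration with memory pays only $O(\log^2H)$, and beats every single Markov policy by a factor of order $H/\log^2H$ (Theorem 3). Our main result, Theorem 4, extends the factor $O(H)$ to unknown transitions. It also improves the published comparisons with $\mathcal C_{\rm LB}$ while using weaker feedback. Finally, the price is unbounded if rewards are known to be shared across stages (Proposition 1).

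## 2 Preliminaries

We write $x=(h,s,a)$ for a stage-state-action triplet, and $d:=SAH$. An MDP is a pair $\mathcal M=(P,r)$ with a fixed initial state $s_1$. Playing $x$ yields a reward drawn from $\mathcal N(r(x),1)$ and, independently, a next state drawn from $P_x$. States carry their stage, and functions of the state vanish at stage $H+1$. We write $P_xf$ and $\operatorname{Var}_xf$ for the mean and variance of $f$ under $P_x$. The letter $c$ denotes universal positive constants.

### 2.1 Gaps, state-action distributions, and designs

Let $\Pi^D$ and $\Pi^S$ be the deterministic and the stochastic Markov policies. Let $p^\pi(x)$ be the probability that $\pi$ visits $x$, and let $W(x):=\max_\pi p^\pi(x)$. The polytope $\Omega:=\{p^\pi:\pi\in\Pi^S\}$ also contains the visitation probabilities of every history-dependent rule.

The *value gap* is $\Delta(x):=V^\star(s)-Q^\star(x)$. The *policy gap* is $\Delta(\pi):=V^\star(s_1)-V^\pi(s_1)=\sum_xp^\pi(x)\Delta(x)$. We fix $\pi^\star\in\Pi^D$ that is optimal from every state, and set $p^\star:=p^{\pi^\star}$ and $D^\pi:=p^\pi-p^\star$. The set of $\varepsilon$-optimal deterministic policies is $\Pi^\varepsilon$. For $\rho\in\Omega$, with the convention $0/0=0$, let
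$$\|u\|_\rho^2:=\sum_x\rho(x)u(x)^2,\qquad \|D\|_{1/\rho}^2:=\sum_x\frac{D(x)^2}{\rho(x)}.$$

For a trajectory $\omega=(x_1,\dots,x_H)$ and $u\in\mathbb R^d$, put $u(\omega):=\sum_hu(x_h)$. A *design* is the law $\mu$ of $\omega$ under a randomized, history-dependent rule. The designs form a compact convex set. We define
$$\mathcal V_\mu(D):=\sup\{\langle D,u\rangle^2:\ \mathbb E_\mu[u(\omega)^2]\le1\}.$$
Let $\phi(\omega)\in\{0,1\}^d$ be the indicator vector of $\omega$, and let $\Lambda_\mu:=\mathbb E_\mu[\phi\phi^\top]$. Then $\mathcal V_\mu(D)=D^\top\Lambda_\mu^\dagger D$ on the range of $\Lambda_\mu$, and it is infinite elsewhere.

### 2.2 Learning problem

The learner always sees the trajectory. Under *step feedback* it also sees all $H$ rewards. Under *return feedback* it sees only their sum, which has law $\mathcal N(r(\omega),H)$. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/8]$.

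**Definition 1.** An algorithm is $(\varepsilon,\delta)$-PAC on a class of MDPs if, on each member and with probability at least $1-\delta$, it stops after $\tau<\infty$ episodes and outputs some $\widehat\pi\in\Pi^\varepsilon$.

We use two classes. In $\mathfrak M(P)$ the kernel is $P$ and the means are arbitrary. In $\mathfrak M_{[0,1]}$ the kernel is arbitrary and the means lie in $[0,1]$.

## 3 Lower Bounds

Al-Marjani et al. (2023) prove that, under step feedback, $\liminf_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)$ is at least
$$\mathcal C_{\rm LB}(\mathcal M,\varepsilon):=2\min_{\bar\pi\in\Pi^\varepsilon}\min_{\rho\in\Omega}\max_{\pi\in\Pi^D}\frac{\|p^\pi-p^{\bar\pi}\|_{1/\rho}^2}{(\Delta(\pi)-\Delta(\bar\pi)+\varepsilon)^2}.$$
Their alternatives change only the rewards, so in this section we work on $\mathfrak M(P)$.

### 3.1 The optimal rate under return feedback

**Theorem 1.** *Let*
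$$\mathcal C_{\rm ret}(\mathcal M,\varepsilon):=2H\min_{\bar\pi\in\Pi^\varepsilon}\min_{\mu}\max_{\pi\in\Pi^D}\frac{\mathcal V_\mu(p^\pi-p^{\bar\pi})}{(\Delta(\pi)-\Delta(\bar\pi)+\varepsilon)^2}.$$
*Under return feedback, every algorithm that is $(\varepsilon,\delta)$-PAC on $\mathfrak M(P)$ satisfies, for all $\mathcal M\in\mathfrak M(P)$,*
$$\liminf_{\delta\to0}\frac{\mathbb E_{\mathcal M}[\tau]}{\log(1/\delta)}\ge\mathcal C_{\rm ret}(\mathcal M,\varepsilon).$$
*For each $\gamma>0$, some such algorithm has a $\limsup$ of at most $(1+\gamma)\mathcal C_{\rm ret}+\gamma$ on all of $\mathfrak M(P)$. Both statements hold under step feedback with $\mathcal C_{\rm LB}$ in place of $\mathcal C_{\rm ret}$.*

This is the form one expects from linear bandits (Fiez et al., 2019) and from problems with several correct answers (Degenne and Koolen, 2019). The proof is in Appendix A. The theorem identifies the price of return feedback as $\mathcal C_{\rm ret}/\mathcal C_{\rm LB}$, which we now bound.

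### 3.2 Comparing the two rates

The key tool combines reward shaping (Ng et al., 1999) with the classical decomposition of the variance of a return (Sobel, 1982).

**Lemma 1.** *Let $b\in\Pi^S$, $\rho=p^b$ and $u\in\mathbb R^d$. Let $\Phi$ be the value function of $b$ for the reward $u$, and let $\alpha(x):=u(x)+P_x\Phi-\Phi(s)$ be its advantage. Then $\langle p^\pi,u\rangle=\Phi(s_1)+\langle p^\pi,\alpha\rangle$ for every $\pi$, and*
$$\mathbb E^b[u(\omega)^2]=\Phi(s_1)^2+\|\alpha\|_\rho^2+\sum_x\rho(x)\operatorname{Var}_x\Phi.$$

*Proof.* By telescoping,
$$u(\omega)=\Phi(s_1)+\sum_h\alpha(x_h)+\sum_h\big(\Phi(s_{h+1})-P_{x_h}\Phi\big).\tag{1}$$
The terms of the last sum are martingale differences under any policy. Under $b$, so are the terms $\alpha(x_h)$. Hence all the terms are orthogonal. ∎

Let $\mathcal C_{\rm Mk}$ be defined like $\mathcal C_{\rm ret}$, with an infimum over the designs of single Markov policies.

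**Theorem 2.** *For every MDP,*
$$\mathcal C_{\rm LB}\le\mathcal C_{\rm ret}\le\mathcal C_{\rm Mk}\le H\,\mathcal C_{\rm LB}.$$
*Moreover, let $\mu$ be the design of $b\in\Pi^S$, let $\rho=p^b$, and let $D=p^\pi-p^{\pi'}$. If $D$ vanishes wherever $\rho$ does, then*
$$\mathcal V_\mu(D)=\sum_{h,s}\left(\sum_a\frac{D_h(s,a)^2}{\rho_h(s,a)}-\frac{D_h(s)^2}{\rho_h(s)}\right),\tag{2}$$
*where $D_h(s)$ and $\rho_h(s)$ are sums over actions. Otherwise $\mathcal V_\mu(D)=\infty$.*

*Proof.* For any design $\mu$ with visitation probabilities $\rho$, Cauchy–Schwarz gives $\mathbb E_\mu[u(\omega)^2]\le H\|u\|_\rho^2$. Hence $H\mathcal V_\mu(D)\ge\|D\|_{1/\rho}^2$, which gives the first inequality. The second is immediate.

Now let $\mu$ be the design of $b$. By Lemma 1, replacing $u$ by its advantage preserves $\langle D,u\rangle$ and does not increase $\mathbb E_\mu[u(\omega)^2]$. The advantages are exactly the functions with $b$-mean zero in each state, and they satisfy $\mathbb E_\mu[\alpha(\omega)^2]=\|\alpha\|_\rho^2$. So $\mathcal V_\mu(D)$ is the squared $\rho$-norm of the projection of $D/\rho$ onto these functions. That projection is
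$$\alpha_D(x):=\frac{D_h(s,a)}{\rho_h(s,a)}-\frac{D_h(s)}{\rho_h(s)},$$
which gives (2). If $D(x)\ne0=\rho(x)$, multiples of the indicator of $x$ show that $\mathcal V_\mu(D)=\infty$. Dropping the negative terms of (2) gives the last inequality. ∎

**Remark 1 (both ends are sharp).** Consider a deterministic MDP with exactly two optimal trajectories, which differ at $\ell$ stages. Let $D$ be the difference of their indicator vectors. Then $\|D\|_{1/\rho}^2\ge4\ell$. Also $\mathcal V_\mu(D)\ge4$, by taking for $u$ the restriction of $D$ to one of these stages.

The even mixture of the two trajectories attains both bounds. As $\varepsilon\to0$, a vanishing share of uniform exploration handles all other policies. Hence $\varepsilon^2\mathcal C_{\rm LB}\to8\ell$ and $\varepsilon^2\mathcal C_{\rm ret}\to8H$. The choices $\ell=H$ and $\ell=1$ give prices $1$ and $H$.

**Remark 2.** Let $\rho$ maximize $\sum_{x:W(x)>0}\log\rho(x)$ over $\Omega$. First-order optimality gives $\sum_xp^\pi(x)/\rho(x)\le d$ for all $\pi$. Since $D^\pi(x)^2\le p^\pi(x)+p^\star(x)$, we obtain $\mathcal C_{\rm LB}\le4d/\varepsilon^2$.

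### 3.3 Interpreting the comparison

The return does not identify the individual rewards. It does identify the advantages of the exploration policy, and these determine all differences of values. Concretely, the observed return times $\alpha_D(\omega)$ is an unbiased estimate of $\langle D,r\rangle$. Weights of this shape are used for regret minimization by Ito et al. (2025). The factor $H$ in Theorem 2 is only the variance of a sum of $H$ noises, and no further cost comes from confounding.

Under step feedback, a design matters only through $\rho$, so one Markov policy is optimal. Under return feedback, correlations between stages also matter. Theorem 2 limits their benefit to a factor $H$, and this is nearly attained.

**Theorem 3.** *For infinitely many $H$, there is an MDP with two actions and at most $H^4$ states such that, for every $\varepsilon$,*
$$\mathcal C_{\rm ret}\le c\log^2(H)\,\mathcal C_{\rm LB}\qquad\text{and}\qquad\mathcal C_{\rm Mk}\ge\frac{H}{c\log^2H}\,\mathcal C_{\rm ret}.$$

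In the construction (Appendix B), each state offers a choice between two lanes and hides which one the agent came from. A Markov policy cannot stay in all lanes for long at once. A rule that remembers its lane can.

## 4 An upper bound with unknown transitions

### 4.1 Review of existing upper bounds

**Step feedback.** Al-Marjani et al. (2023) bound the leading term of PEDEL (Wagenmaker and Jamieson, 2022) by $8H^5\mathcal C_{\rm LB}+4H^6/(\varepsilon\vee\Delta_{\min})^2$, where $\Delta_{\min}$ is the minimum policy gap. The bound for PERP (Narang et al., 2024) is $H^4$ times a stagewise version of $\mathcal C_{\rm LB}$. To this it adds the cost of learning a reference policy and a term of order up to $\varepsilon^{-5/3}$. Kone and Jamieson (2026) obtain asymptotic optimality for $\varepsilon=0$ when the optimal policy is unique.

**Episode-level feedback.** Efroni et al. (2021) and Zhang et al. (2025) bound the worst-case regret under return feedback, and Chatterji et al. (2021) do so for a binary signal. Ito et al. (2025) obtain gap-dependent regret bounds. Jia et al. (2025) and Ren and Xie (2026) study offline learning in terms of the largest state-action density ratio. Zhang et al. (2024) give an instance-dependent upper bound for learning from preferences. To our knowledge, none of these works compares the optimal PAC complexities of the two feedback models on each MDP.

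### 4.2 A near-optimal algorithm

We allow more general feedback. For a known $\sigma\in[1,H]$, *$\sigma$-feedback* reveals $r(\omega)$ plus a noise that is centered and $\sigma^2$-subgaussian given $\omega$, independently across episodes. Return feedback is the case $\sigma^2=H$. A single bit with mean $r(\omega)/H$, once multiplied by $H$, is covered by $\sigma=H$.

Our benchmark is
$$\mathcal C_{\rm step}(\mathcal M,\varepsilon):=\inf\frac{\mathbb E_{\mathcal M}[\tau]}{\log(1/\delta')}.$$
The infimum is over all $\delta'\le1/8$ and all step-feedback algorithms that are $(\varepsilon,\delta')$-PAC on $\mathfrak M_{[0,1]}$, including those tailored to $\mathcal M$.

**Theorem 4.** *Under $\sigma$-feedback, there is an algorithm that is $(\varepsilon,\delta)$-PAC on $\mathfrak M_{[0,1]}$ and satisfies, for every $\mathcal M\in\mathfrak M_{[0,1]}$,*
$$\mathbb E_{\mathcal M}[\tau]\le cK^\star\Big(\log\frac1\delta+\operatorname{poly}(S,A,H)\log^3\frac2\varepsilon\Big),$$
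*where $K^\star=K^\star(\mathcal M,\varepsilon)$ obeys the following bounds.*

*(a) If the means of $\mathcal M$ lie in $[1/4,3/4]$, then $K^\star\le c\,\big(\sigma^2\,\mathcal C_{\rm step}+S^2A^2H^9/\varepsilon\big)$.*

*(b) In all cases, $K^\star\le cH^2\big(\mathcal C_{\rm LB}+1/\varepsilon\big)$.*

Part (a) says that return feedback costs a factor $O(H)$. It also says that one observation of $r(\omega)$ with unit noise is worth as much as $H$ separate rewards, up to a constant and the additive terms. Part (b) replaces the factor $H^5$ of PEDEL by $H^2$, with an additive term of order $1/\varepsilon$, and needs only one bit of reward per episode.

**Remark 3 (both factors are optimal).** For (a) under return feedback, take Remark 1 with a single state and $\ell=1$. Then $\mathcal C_{\rm step}=O(1/\varepsilon^2)$ as $\varepsilon\to0$, by Theorem 1. Raising either tied action by $2\varepsilon$ costs a divergence of at most $2\varepsilon^2/H$ per episode. So Lemma 3 below forces $\Omega(H\log(1/\delta)/\varepsilon^2)$ episodes.

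For (b), Domingues et al. (2021) give a finite family of MDPs, independent of $\delta$, on one of which any PAC algorithm needs $cSAH^3\log(1/\delta)/\varepsilon^2$ episodes. This holds even with noiseless step feedback. By Remark 2, any coefficient of $\log(1/\delta)$ of the form $f(H)\mathcal C_{\rm LB}+o(\varepsilon^{-2})$ must have $f(H)\ge cH^2$.

To describe the algorithm, let $\mathrm{Hel}^2(q,q'):=\sum(\sqrt q-\sqrt{q'})^2$. For $\mathcal M'=(P',r')$ and an exploration rule $b$, put
$$J_b(\mathcal M,\mathcal M'):=\mathbb E^b_{\mathcal M}\Big[\frac{(r'-r)(\omega)^2}{\sigma^2}+\sum_h\mathrm{Hel}^2(P_{x_h},P'_{x_h})\Big].$$

**Definition 2.** A *$K$-certificate* for $\mathcal M$ is a pair $(\pi,b)\in\Pi^D\times\Pi^S$ such that $\pi$ is $\varepsilon$-optimal in every $\mathcal M'\in\mathfrak M_{[0,1]}$ with $J_b(\mathcal M,\mathcal M')\le1/K$. We let $K^\star$ be the infimum of the $K\ge1$ for which one exists.

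The algorithm explores and then verifies, as in Karnin (2016). For $K=2,4,8,\dots$, it estimates the MDP at constant confidence, picks a $K$-certificate for the estimate, and checks it on fresh episodes.

The main step is to bound $K^\star$. We show that any $\mathcal M'$ that is hard to detect has the same value gaps as an MDP with the true kernel and slightly perturbed rewards. For (a), we turn this perturbation back into alternatives that any step-feedback algorithm must exclude. The details are in Appendix C.

## 5 Conclusion and perspective

At high confidence, observing only the return costs a factor of order at most $H$ on each tabular MDP, up to the additive terms above. This relies on the freedom to shape rewards stage by stage, as the next result shows (Appendix D). Chen et al. (2025) give a different separation under function approximation.

**Proposition 1.** *Suppose that the kernel is known and that the means are known not to depend on the stage. For each $\varepsilon\le1/4$, there is an MDP with $S=6$ and $A=H=3$ on which $O(\log(1/\delta))$ episodes suffice under step feedback, while $\Omega(\log(1/\delta)/\varepsilon)$ are needed under return feedback.*

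Our algorithm, like PEDEL, is not computationally efficient. We have not optimized its $\delta$-free term, so Theorem 4 leaves the following question open:

> *Is the price of return feedback still $\widetilde O(H)$ on every MDP when $\delta$ is a constant?*

# Appendix

## A Proof of Theorem 1

Write $L:=\log(1/\delta)$.

### A.1 The change-of-measure argument

Fix $0<k<\mathcal C_{\rm ret}$, $T:=\lfloor kL\rfloor$ and $\bar\pi\in\Pi^D$. For each design $\mu$, there is a $u$ such that $\bar\pi$ is not $\varepsilon$-optimal for $r+u$ and $k\,\mathbb E_\mu[u(\omega)^2]/(2H)<1$. If $\bar\pi\notin\Pi^\varepsilon$, take $u=0$. Otherwise some $\pi$ has $2H\mathcal V_\mu(p^\pi-p^{\bar\pi})>k(\Delta(\pi)-\Delta(\bar\pi)+\varepsilon)^2$, and the definition of $\mathcal V_\mu$ provides $u$.

By compactness, there are finitely many such vectors $u_1,\dots,u_m$ and a $\gamma>0$ with
$$\min_jk\,\mathbb E_\mu[u_j(\omega)^2]/(2H)\le1-2\gamma\quad\text{for all }\mu.$$

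Let the algorithm continue arbitrarily after stopping. Let $\bar\mu$ be the average over $t\le T$ of the conditional law of trajectory $t$ given the past. This is a random design. The log-likelihood ratio of $r$ against $r+u_j$ after $T$ episodes equals $T\,\mathbb E_{\bar\mu}[u_j(\omega)^2]/(2H)$ plus a martingale of variance $O(T)$. By Chebyshev's inequality, with probability tending to one, one of the $m$ log-ratios is at most $(1-\gamma)L$. Therefore
$$\mathbb P_{\mathcal M}(\tau\le T,\ \widehat\pi=\bar\pi)\le m\,e^{(1-\gamma)L}\delta+o(1)\to0.$$
Summing over $\bar\pi$ gives $\mathbb E[\tau]\ge(1-o(1))T$.

### A.2 Attainability

Play the uniform policy for $\lceil\sqrt L\rceil$ episodes and compute a least-squares estimate $\tilde r$. It estimates all policy values consistently. Let $(\bar\pi,\mu)$ attain $\tilde C:=\mathcal C_{\rm ret}((P,\tilde r),\varepsilon)$. By Theorem 2 and Remark 2, $\tilde C\le4Hd/\varepsilon^2$.

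Since $\mathcal V_\mu(D)\ge\|D\|_2^2/H$, the denominators at any optimal pair are bounded away from zero, uniformly in the rewards. In particular, $\tilde C\le\mathcal C_{\rm ret}(\mathcal M,\varepsilon)+o(1)$ in probability.

Next play $\lceil(1+\gamma)\tilde CL\rceil$ episodes from $\mu$ and $\lceil\gamma L\rceil$ uniform episodes. Let $\widehat\Lambda$ and $\widehat r$ be their Gram matrix and least-squares estimate. Output $\bar\pi$ if every $D=p^\pi-p^{\bar\pi}$ lies in the range of $\widehat\Lambda$ and satisfies
$$\langle D,\widehat r\rangle+\sqrt{2H\log(2/\delta)\,D^\top\widehat\Lambda^\dagger D}\le\varepsilon.$$
If $\bar\pi\notin\Pi^\varepsilon$, the Gaussian tail bound for $\pi=\pi^\star$ shows that this happens with probability at most $\delta/2$.

The Gram matrix fluctuates by $O(\sqrt L)$. The uniform episodes contribute order $L$ in every direction spanned by feasible trajectories. So $\widehat\Lambda\succeq(1+\gamma)\tilde CL\Lambda_\mu$ with probability tending to one. The square root is then at most $(1+o(1))(\varepsilon-\langle D,\tilde r\rangle)/\sqrt{1+\gamma}$. As $\langle D,\widehat r-\tilde r\rangle\to0$, the test succeeds with probability tending to one.

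If it fails, play fresh uniform episodes until Gaussian intervals of joint level $1-\delta/2$ for all value differences have half-width at most $\varepsilon$. Then output the empirically best policy. This takes $O(L)$ episodes in expectation, and so contributes $o(L)$.

For step feedback, replace $\Lambda_\mu/H$ by $\operatorname{diag}(\rho)$ in both parts. ∎

## B Proof of Theorem 3

Let $m\ge1$, $n=2^m$, $k=n^2$ and $H=n+2m$. All means are equal, so all gaps vanish. The first $2m$ stages form a deterministic binary tree, in which the agent chooses a *lane* $I_0\in[k]$.

Then come $n$ *lane stages*. At lane stage $j$, a fresh lane $F_j$ is drawn uniformly from $[k]$. The state is $(I_{j-1},F_j)$ or $(F_j,I_{j-1})$, with equal probability. The action selects one of the two coordinates, which becomes $I_j$. We say that the agent *keeps* if it selects the coordinate where $I_{j-1}$ was placed.

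We prove that
$$\mathcal C_{\rm Mk}\ge cHnk/\varepsilon^2\qquad\text{and}\qquad\mathcal C_{\rm ret}\le cHkm^2/\varepsilon^2.$$
Since $\mathcal C_{\rm LB}\ge\mathcal C_{\rm Mk}/H$ and $H\le2n$, the theorem follows.

### B.1 Markov exploration

Let $\pi_i$ start in lane $i$ and always select lane $i$. Apply (2) to $p^{\pi_i}-p^{\pi_{i'}}$. Every state contributes a nonnegative amount. A state $s$ that has distinct coordinates, and contains $i$ but not $i'$, contributes
$$\frac1{4k^2}\Big(\frac1{\rho(s,\text{select }i)}-\frac1{\rho(s)}\Big).$$
The two brackets belonging to $s$ sum to at least $2/\rho(s)$. At each lane stage, the sum of $1/\rho(s)$ over states with distinct coordinates is at least $k^2(k-1)^2$. Each bracket occurs for $k-2$ values of $i'$. So the average of $\mathcal V_\mu(p^{\pi_i}-p^{\pi_{i'}})$ over $i\ne i'$ is at least
$$\frac{n(k-1)(k-2)}{2k}\ge\frac{3nk}{16}.$$
The triangle inequality for $\sqrt{\mathcal V_\mu}$ gives $\max_\pi\mathcal V_\mu(p^\pi-p^{\bar\pi})\ge3nk/64$ for every $\bar\pi$.

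### B.2 Reduction to prefix sums

Fix $u$. Let $\Phi$ and $\alpha$ be as in Lemma 1 for the uniform policy, and let $U:=\mathbb E^{\rm unif}[u(\omega)^2]$. The two actions of a state have opposite advantages. Let $a_j^2$ be the average of $\alpha^2$ over the $k^2$ states of lane stage $j$, so that $\sum_ja_j^2\le U$. Let $\theta_j(i)$ be the expected advantage of keeping at lane stage $j$, given $I_{j-1}=i$. Then $\sum_i\theta_j(i)=0$.

Take $\pi\in\Pi^D$, with initial lane $i$. Let $E_j$ be the event that it kept at all lane stages before $j$, and let $q_j:=\mathbb P(E_j)$. We split $\langle p^\pi,\alpha\rangle$ into three parts.

- *The tree.* The sum of $\alpha$ over the tree stages is a function of $I_0$. Its mean square under a uniform $I_0$ is at most $U$. So its absolute value is at most $\sqrt{kU}$.
- *Lane stage $j$, outside $E_j$.* Here $I_{j-1}\in\{F_1,\dots,F_{j-1}\}$. Each state therefore has probability at most $n/k^2$ jointly with $E_j^c$. The total contribution is at most $\sum_j\sqrt n\,a_j\le\sqrt{kU}$ in absolute value.
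- *Lane stage $j$, on $E_j$.* The contribution is $q_j\theta_j(i)+2\,\mathbb E[\alpha\,;E_j\setminus E_{j+1}]$. Each state has probability at most $1/k$. By Cauchy–Schwarz, the second terms total at most $2\sum_j\sqrt{q_j-q_{j+1}}\,\sqrt k\,a_j\le2\sqrt{kU}$ in absolute value.

The sequence $q_j$ is nonincreasing, so summation by parts gives
$$|\langle p^\pi,\alpha\rangle|\le4\sqrt{kU}+\max_{t\le n}\Big|\sum_{j\le t}\theta_j(i)\Big|.\tag{3}$$

### B.3 Exploration with memory

We control the prefix sums by dyadic blocks, as in the counting mechanism of Dwork et al. (2010). For $0\le\ell\le m$, cut the lane stages into blocks of length $2^\ell$. The design $\mu_\ell$ stays in its current lane during the odd-numbered blocks, and plays uniformly at all other stages.

When both coordinates are equal, it selects one at random. This gives the same trajectory law as keeping. The lane is uniform at every stage, so $\mu_\ell$ has the same visitation probabilities as the uniform policy.

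For an odd block $B$, let $\Theta_B:=\sum_{j\in B}\theta_j$, and let $I_B$ be the lane held during $B$. Put $Y_\ell:=\sum_B\Theta_B(I_B)$. Under $\mu_\ell$, the difference $\alpha(\omega)-Y_\ell$ is a martingale sum with second moment at most $U$. By (1), $u(\omega)-\alpha(\omega)$ also has second moment at most $U$. Hence
$$\sqrt{\mathbb E_{\mu_\ell}[Y_\ell^2]}\le\sqrt{\mathbb E_{\mu_\ell}[u(\omega)^2]}+2\sqrt U.\tag{4}$$

Between consecutive odd blocks, the lane survives with probability $\lambda=2^{-2^\ell}\le1/2$. Otherwise it is replaced by an independent uniform lane. The matrix $(\lambda^{|a-a'|})_{a,a'}$ has smallest eigenvalue at least $(1-\lambda)/(1+\lambda)\ge1/3$. Each $\Theta_B$ is centered, so
$$\mathbb E_{\mu_\ell}[Y_\ell^2]=\frac1k\sum_i\sum_{a,a'}\lambda^{|a-a'|}\,\Theta_{B_a}(i)\,\Theta_{B_{a'}}(i)\ge\frac1{3k}\max_{B,i}\Theta_B(i)^2.\tag{5}$$

By binary expansion, every prefix is a disjoint union of odd blocks, with at most one of each length. Let $\mu$ give weight $1/2$ to the uniform policy and weight $1/(2m+2)$ to each $\mu_\ell$.

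If $\mathbb E_\mu[u(\omega)^2]\le1$, then $U\le2$ and $\sum_\ell\sqrt{\mathbb E_{\mu_\ell}[u(\omega)^2]}\le\sqrt2(m+1)$. Now (3)–(5) give $|\langle p^\pi,\alpha\rangle|\le cm\sqrt k$. By Lemma 1, $\mathcal V_\mu(p^\pi-p^{\bar\pi})\le ckm^2$ for all $\pi$ and $\bar\pi$. ∎

## C Proof of Theorem 4

Sections C.1–C.3 bound $K^\star$. Sections C.4 and C.5 analyze the algorithm.

### C.1 Replacing an alternative by a reward perturbation

Let $b\in\Pi^S$ and $\rho=p^b$. Let $\mathcal M'=(P',r')\in\mathfrak M_{[0,1]}$ satisfy $J_b(\mathcal M,\mathcal M')\le1/K$. Write $V'$, $Q'$ and $\Delta'$ for its optimal values and value gaps, and $\eta_x:=\mathrm{Hel}(P_x,P'_x)$. Apply Lemma 1 in $\mathcal M$ to $u=r'-r$, and define
$$w(x):=\alpha(x)+(P'_x-P_x)V'.$$
Lemma 1 and the bound $|(P'_x-P_x)V'|\le H\eta_x$ give
$$\sum_x\rho(x)\Big(\frac{\alpha(x)^2+\operatorname{Var}_x\Phi}{\sigma^2}+\eta_x^2\Big)\le\frac1K,\qquad\|w\|_\rho^2\le\frac{2H^2}K,\qquad\|w\|_\infty\le3H.\tag{6}$$

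**Lemma 2.** *The MDP $(P,r+w)$ has optimal value function $V'-\Phi$ and value gaps $\Delta'$. Suppose moreover that $\rho\ge p^\star/2$, that $K\ge36H^2/\varepsilon$, and that*
$$\langle D^\pi,w\rangle\le\Delta(\pi)+\varepsilon/4\quad\text{for all }\pi\in\Pi^D.\tag{7}$$
*Then $\pi^\star$ is $\varepsilon$-optimal in $\mathcal M'$.*

*Proof.* Substitution gives $r(x)+w(x)+P_x(V'-\Phi)=Q'(x)-\Phi(s)$. The first claim follows from the Bellman equation. Condition (7) says that $\pi^\star$ is $\varepsilon/4$-optimal in $(P,r+w)$, that is, $\langle p^\star,\Delta'\rangle\le\varepsilon/4$.

Let $g(s)\in[0,H]$ be the suboptimality of $\pi^\star$ from $s$ in $\mathcal M'$. Pointwise, $P'_x\le(1+1/H)P_x+(1+H)(\sqrt{P'_x}-\sqrt{P_x})^2$. For $x=(h,s,\pi^\star_h(s))$, this yields
$$g(s)=\Delta'(x)+P'_xg\le\Delta'(x)+(1+1/H)P_xg+2H^2\eta_x^2.$$
Unrolling and using (6), we get $g(s_1)\le e\,(\varepsilon/4+4H^2/K)\le\frac{13e}{36}\varepsilon<\varepsilon$. ∎

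### C.2 Proof of the bound (b)

Let $(\bar\pi,\rho_0)$ attain $\mathcal C_{\rm LB}$, and choose $b$ with $\rho=(\rho_0+p^\star)/2$. The triangle inequality through $p^{\bar\pi}$ gives
$$\|D^\pi\|_{1/\rho}\le\sqrt{\mathcal C_{\rm LB}}\,(\Delta(\pi)+2\varepsilon).$$
Take $K=128H^2\mathcal C_{\rm LB}+36H^2/\varepsilon$. By (6) and Cauchy–Schwarz, $\langle D^\pi,w\rangle\le(\Delta(\pi)+2\varepsilon)/8$. By Lemma 2, $(\pi^\star,b)$ is a $K$-certificate. ∎

### C.3 Proof of the bound (a)

We use a standard consequence of the data-processing inequality (Kaufmann et al., 2016, Lemma 1).

**Lemma 3.** *Let an algorithm be $(\varepsilon,\delta)$-PAC on a class, with $\mathbb E_{\mathcal M}[\tau]<\infty$. Suppose that two members $\mathcal M^\pm$ of the class have no common $\varepsilon$-optimal deterministic policy. Then, for one of them, the KL divergence of the observations up to $\tau$ under $\mathcal M$ against $\mathcal M^\pm$ is at least $\frac16\log(1/\delta)$.*

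*Proof.* For one of the two MDPs, the output is wrong with $\mathbb P_{\mathcal M}$-probability at least $1/2$. The divergence is therefore at least $\mathrm{kl}(1/2,\delta)\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta$. ∎

Fix $K_0>\mathcal C_{\rm step}$ and a step-feedback algorithm whose ratio is below $K_0$. Its expected visit counts equal $\mathbb E[\tau]\rho_0$ for some $\rho_0\in\Omega$. Let $v(x):=\operatorname{Var}_xV^\star$.

**Lemma 4.** *If $\|z\|_\infty\le\frac1{8H^2}$ and $\sum_x\rho_0(x)\frac{z(x)^2}{1+v(x)}\le\frac1{16K_0}$, then $\langle D^\pi,z\rangle\le\Delta(\pi)+4\varepsilon$ for all $\pi\in\Pi^D$.*

*Proof.* Let $t:=z/(1+v)$. Let $V^\star+\Psi^\pm$ be the optimal value function of $(P,r\pm z)$, so that $|\Psi^\pm|\le1/(8H)$. Define $\mathcal M^\pm$ by
$$P^\pm_x(s'):=P_x(s')\big(1\pm t(x)(V^\star(s')-P_xV^\star)\big),$$
$$r^\pm(x):=r(x)\pm t(x)-(P_x^\pm-P_x)\Psi^\pm.$$
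The multipliers of $P_x$ lie within $1/(8H)$ of one, and $|r^\pm-r|\le\frac98|t|<\frac14$. Hence $\mathcal M^\pm\in\mathfrak M_{[0,1]}$. Since $(P_x^\pm-P_x)V^\star=\pm t(x)v(x)$, we have
$$r^\pm(x)+P_x^\pm(V^\star+\Psi^\pm)=r(x)\pm z(x)+P_x(V^\star+\Psi^\pm).$$
So $\mathcal M^\pm$ has the same value gaps as $(P,r\pm z)$. Its visitation probabilities, and hence its policy gaps, are at least $7/8$ times those of $(P,r\pm z)$.

Bounding KL by $\chi^2$ for the transitions, one visit to $x$ contributes a divergence of at most
$$\tfrac{81}{128}t(x)^2+\tfrac87t(x)^2v(x)\le\frac{2z(x)^2}{1+v(x)}.$$
The total divergence is thus at most $\mathbb E[\tau]/(8K_0)$. By Lemma 3, some $\pi^\circ$ is $\varepsilon$-optimal in both $\mathcal M^\pm$. It is then $2\varepsilon$-optimal in both $(P,r\pm z)$, so
$$\langle p^{\pi^\circ},r+z\rangle\ge\langle p^\pi,r+z\rangle-2\varepsilon,\qquad\langle p^{\pi^\circ},r-z\rangle\ge\langle p^\star,r-z\rangle-2\varepsilon.$$
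Add these inequalities and use $\langle p^{\pi^\circ},r\rangle\le\langle p^\star,r\rangle$. ∎

Averaging, over $x$, policies that attain $W(x)$ gives some $\rho_1\in\Omega$ with $\rho_1\ge W/d$. Choose $b$ with $\rho=\frac12p^\star+\frac14\rho_0+\frac14\rho_1$, and set
$$\zeta:=\frac{\varepsilon}{24Hd},\qquad K:=17\cdot2^{16}\sigma^2K_0+\frac{2^{19}dH^6}{\zeta},\qquad\lambda:=\frac{4d}{K\zeta}\le2^{-17}H^{-6}.$$
Take $\mathcal M'$ and $w$ as in Section C.1. Call $x$ *significant* if $W(x)\ge\zeta$. For such $x$, (6) gives
$$w(x)^2\le2H^2\lambda,\qquad\eta_x^2\le\lambda,\qquad\operatorname{Var}_x\Phi\le H^2\lambda.$$

The difference $V'-V^\star$ need not be small, because the return may not identify $\Phi$. We show that its variance is small. By Lemma 2, $\Psi:=V'-\Phi-V^\star$ is the difference of the optimal values of $(P,r+w)$ and $(P,r)$. So $|\Psi|$ is at most the optimal value for the reward $|w|$.

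One policy attains that value from every state. After playing $x$, it visits a later triplet $y$ with probability at most $W(y)/W(x)$. By Cauchy–Schwarz and (6), for significant $x$,
$$P_x\Psi^2\le\frac H{W(x)}\sum_yW(y)w(y)^2\le2H^3\lambda.$$
Since $V'=V^\star+\Phi+\Psi$, we get $\sqrt{\operatorname{Var}_xV'}\le\sqrt{v(x)}+1$.

Now use $P'_x-P_x=2\sqrt{P_x}(\sqrt{P'_x}-\sqrt{P_x})+(\sqrt{P'_x}-\sqrt{P_x})^2$, applied to $V'-P_xV'$. For significant $x$, it gives
$$|(P'_x-P_x)V'|\le2\eta_x\sqrt{\operatorname{Var}_xV'}+H\eta_x^2\le4\eta_x\sqrt{1+v(x)}.$$
Together with (6), this yields
$$\sum_{x\text{ significant}}\rho(x)\frac{w(x)^2}{1+v(x)}\le\frac{17\sigma^2}K.$$

Let $z$ equal $32w$ on significant triplets and zero elsewhere. As $\rho_0\le4\rho$, it satisfies both hypotheses of Lemma 4. So the significant triplets contribute at most $\Delta(\pi)/32+\varepsilon/8$ to $\langle D^\pi,w\rangle$. The others contribute at most $3Hd\zeta=\varepsilon/8$, because $|D^\pi|\le W$.

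Thus (7) holds, and $(\pi^\star,b)$ is a $K$-certificate. Letting $K_0\downarrow\mathcal C_{\rm step}$ proves (a). ∎

### C.4 Concentration results

The procedure $\mathrm{Batch}(b,R,\delta')$ sets $\beta:=4\log(2/\delta')+300Hd^2$ and plays the rule $b$ for $N:=\lceil17\beta R\rceil$ episodes. Let $n_x$, $\widehat P$ and $\widehat r$ be the visit counts, the empirical kernel and an unconstrained least-squares fit. The procedure returns the set of all $(P',r')\in\mathfrak M_{[0,1]}$ with
$$\sum_{t\le N}(r'-\widehat r)(\omega_t)^2\le\sigma^2\beta,\qquad\sum_xn_x\mathrm{Hel}^2(\widehat P_x,P'_x)\le\beta.$$

**Lemma 5.** *The returned set contains $\mathcal M$ with probability at least $1-\delta'$. With probability at least $0.99-\delta'$, it contains $\mathcal M$ and all its members $\mathcal M'$ satisfy $J_b(\mathcal M,\mathcal M')\le1/R$.*

*Proof.* At $\mathcal M$, the first sum $X$ is the squared norm of the projection of the noise vector on a subspace of dimension at most $d$. Write $e^{\|y\|^2/2}=\mathbb Ee^{\langle G,y\rangle}$ for a standard Gaussian vector $G$. Subgaussianity then gives $\mathbb Ee^{X/(4\sigma^2)}\le2^{d/2}$.

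For the second sum, $\mathrm{Hel}^2\le\mathrm{KL}$. Theorem I.3 of Agrawal (2020) gives $\mathbb E\exp(\frac n2\mathrm{KL}(\widehat q\|q))\le2^{S-1}$ for the empirical law $\widehat q$ of $n$ draws from a law $q$ on $S$ points. We apply it stage by stage, conditioning on all $N$ trajectories up to the current action. This gives $\mathbb E\exp(\frac12\sum_xn_x\mathrm{KL}(\widehat P_x\|P_x))\le2^{Sd}$. Markov's inequality proves the first claim.

Let $\widehat\Lambda:=\sum_t\phi(\omega_t)\phi(\omega_t)^\top$, $\Lambda:=\mathbb E\widehat\Lambda$ and $\bar n_x:=\mathbb En_x$. Expanding the right-hand sides shows that
$$\Lambda-2\widehat\Lambda\preceq(\widehat\Lambda-\Lambda)\Lambda^\dagger(\widehat\Lambda-\Lambda),\qquad\bar n_x-2n_x\le\frac{(n_x-\bar n_x)^2}{\bar n_x}.$$
The matrix on the right is positive semidefinite, with expected trace at most $N\,\mathbb E[\|\phi\|_2^2\,\phi^\top\Lambda^\dagger\phi]\le Hd$. The scalar on the right has expectation at most one. We also have $\|r'-r\|_2^2\le d$ and $\mathrm{Hel}^2\le2$. So there is a variable $Z\ge0$ with $\mathbb EZ\le3Hd^2$ such that, for all $\mathcal M'$,
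$$NJ_b(\mathcal M,\mathcal M')\le2\sum_t\frac{(r'-r)(\omega_t)^2}{\sigma^2}+2\sum_xn_x\mathrm{Hel}^2(P_x,P'_x)+Z.$$
With probability at least $0.99$, $Z\le\beta$. If both MDPs lie in the returned set, each of the two sums is at most $4\beta$. The right-hand side is then at most $17\beta$. ∎

We also use Theorem 3.3 of Jin et al. (2020). Given $\zeta\in(0,1/2)$, their procedure $\mathrm{Cover}(\zeta)$ ignores rewards and plays $\operatorname{poly}(S,A,H)\log^3(1/\zeta)/\zeta$ episodes. With probability at least $0.99$, it returns a mixture of policies that visits each $x$ having $W(x)\ge\zeta$ with probability at least $W(x)/(2d)$.

### C.5 The algorithm

Round $j=1,2,\dots$ sets $K=2^j$ and uses fresh episodes.

1. Run $\mathrm{Cover}(\zeta)$ with $\zeta=1/(480dH^6K)$. Let $b_0$ be the rule that draws $h\in[H]$ uniformly, follows the resulting mixture before stage $h$, and plays uniformly from stage $h$ on.
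2. Run $\mathrm{Batch}(b_0,160dH^5K,0.01)$. Choose a member $\widetilde{\mathcal M}=(\widetilde P,\tilde r)$ of the returned set that has a $K$-certificate $(\pi,b)$. If there is none, go to the next round.
3. Run $\mathrm{Batch}(b,8K,\delta/(100j^2))$. If $\pi$ is $\varepsilon$-optimal in every member of the returned set, stop and output $\pi$.

A wrong output requires some set from step 3 to miss $\mathcal M$. This has probability at most $\delta$.

Now let $K>K^\star$. With probability at least $0.95$, the guarantees of Cover and of both batches hold. We show that the algorithm then stops. Step 2 finds a certificate, because $\mathcal M$ itself has one.

**The estimate is accurate for every policy.** Apply Lemma 1 to $u=\tilde r-r$ and the uniform policy. Put $\xi_h:=u(x_h)+\Phi(s_{h+1})-\Phi(s_h)$ and
$$f(x):=\mathbb E[\xi_h^2\mid x_h=x]/\sigma^2+\mathrm{Hel}^2(P_x,\widetilde P_x)\le6H^2.$$
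We have $u(\omega)=\Phi(s_1)+\sum_h\xi_h$. Under $b_0$, the $\xi_h$ are martingale differences from the drawn stage on. Keeping only the term of that stage, together with $\Phi(s_1)$ when it is the first, we get
$$HJ_{b_0}(\mathcal M,\widetilde{\mathcal M})\ge\frac{\Phi(s_1)^2}{\sigma^2}+\sum_{x:W(x)\ge\zeta}\frac{W(x)}{2d}f(x).$$
By Cauchy–Schwarz, it follows that
$$J_b(\mathcal M,\widetilde{\mathcal M})\le2H\Big(\frac{\Phi(s_1)^2}{\sigma^2}+\sum_xW(x)f(x)\Big)\le4dH^2J_{b_0}(\mathcal M,\widetilde{\mathcal M})+12dH^3\zeta\le\frac1{20H^3K}.$$

**The certificate transfers.** Let $\mu$ and $\tilde\mu$ be the trajectory laws of $b$ in $\mathcal M$ and $\widetilde{\mathcal M}$. Changing the kernel one stage at a time, and using the triangle inequality, gives $\mathrm{Hel}^2(\mu,\tilde\mu)\le HJ_b(\mathcal M,\widetilde{\mathcal M})$. Also $\tilde\mu\le2\mu+2(\sqrt{\tilde\mu}-\sqrt\mu)^2$, and the integrand defining $J_b$ is at most $3H^2$. Hence every $\mathcal M'$ in the set of step 3 satisfies
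$$J_b(\widetilde{\mathcal M},\mathcal M')\le4J_b(\mathcal M,\mathcal M')+(4+6H^3)\,J_b(\mathcal M,\widetilde{\mathcal M})\le\frac1K.$$
So $\pi$ is $\varepsilon$-optimal in $\mathcal M'$, and the algorithm stops.

**Counting episodes.** Round $j$ uses at most $c\,2^j(\log(1/\delta)+\operatorname{poly}(S,A,H)\,j^3)$ episodes. Once $2^j>K^\star$, each round fails to stop with probability at most $0.05$. Finally, $K^\star\le cH^2d/\varepsilon^2$ by (b) and Remark 2. Summing over the rounds proves the theorem. ∎

## D Proof of Proposition 1

The states are $s_1,y,z,f,g,t$, and the transitions do not depend on the stage.

- From $s_1$, action 1 leads to $y$ and action 2 leads to $f$. Action 3 leads to $t$ with probability $2\varepsilon$, and to $g$ otherwise.
- From $t$, action 1 leads to $y$ and the other actions lead to $z$.
- All actions lead from $y$ to $z$ and from $f$ to $t$. The states $z$ and $g$ are absorbing.

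At $s_1$, action 3 has mean 10. At every other state, action 1 has mean 1. All remaining means are 0. Every suboptimal action has a value gap of at least 1.

Under step feedback, play uniformly and maintain time-uniform confidence intervals for the 18 means. Stop when some policy is $\varepsilon$-optimal for all means in these intervals. Each state-action pair is visited with probability at least $1/18$ per episode. Intervals of length $1/10$ certify the optimal policy. So the expected number of episodes is $O(\log(1/\delta))$, uniformly in $\varepsilon$.

For return feedback, let $\mathcal M'$ subtract 1 from all means at $y$ and add 1 to all means at $z$. An $\varepsilon$-optimal policy starts with action 3 in both MDPs. Its action at state $t$ and stage 2 has gap 1 in one of them, which costs $2\varepsilon$. So $\mathcal M$ and $\mathcal M'$ have no common $\varepsilon$-optimal deterministic policy.

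The two changes cancel along the trajectory $s_1,y,z$. Mean returns therefore differ only when $t$ is visited at stage 2, and then by 1. The divergence per episode is at most $2\varepsilon/6$. Lemma 3, applied to the pair $(\mathcal M,\mathcal M')$, gives $\mathbb E_{\mathcal M}[\tau]\ge\log(1/\delta)/(2\varepsilon)$. ∎
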